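\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bern}{Bernoulli}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Ikl}{\mathcal I_{k\ell}}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Cc}{\mathcal C}

\title{Minimax-length confidence intervals after community estimation in a single Bernoulli network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe one binary network with independent edges, estimate communities from a randomized copy of it, and seek a confidence interval for the mean connectivity within or between those communities. The interval of Ancell, Witten and Kessler covers a surrogate for this parameter, asymptotically and in dense networks. We construct an interval that covers the parameter itself, in finite samples, for arbitrary edge probabilities, community sizes and community detection rules. Suppose that there are $n$ nodes, that the edge probabilities are at most $\rho$, and that selection receives a fraction $\epsilon$ of the Fisher information. For communities of size $s$, and under a lower bound on the information used for selection, the minimax length is of order $(\sqrt\rho/s)\{1+\rho\sqrt{\epsilon s\log(en/s)}\}$. Our interval attains this order, and the lower bound holds for every split that randomizes node pairs independently. When the second term vanishes, a Wald interval is asymptotically exact. For edge thinning and communities of linear size, this is the case when the expected degree is $o(\sqrt n)$, and that threshold is sharp. For dense networks whose mean matrix has rank at most $r$, the minimax length is of order $\sqrt r/n$.
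\end{abstract}

\section{Introduction}\label{sec:intro}

A network records which pairs of units interact. An analysis of a network often begins by sorting its nodes into communities, and continues by reporting how densely those communities are connected. If the same edges serve both purposes, then the usual standard errors do not apply, because a community detection algorithm finds dense groups even in pure noise. A second copy of the network would resolve the difficulty, but one is rarely available.

\citet{awk}, henceforth AWK, address this problem by randomly splitting the network into a train network and a test network on the same $n$ nodes. Their parameter of interest, $\theta$, is a linear combination of the mean connectivities among the communities estimated from the train network. With Gaussian or Poisson edges the two networks are independent, and AWK obtain intervals for $\theta$. With Bernoulli edges they are dependent, and the main result of AWK (their Proposition~8) gives an interval for a surrogate parameter $\xi$ instead. That result is asymptotic. It requires edge probabilities bounded away from zero and one, and a fixed number of communities of size proportional to $n$. Coverage of $\theta$ is established only when the edge probabilities are constant on the estimated blocks (their Corollary~1).

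In this paper we conduct inference on $\theta$ itself with Bernoulli edges, and determine the best possible order of the interval length. Let $\rho$ be an upper bound on the edge probabilities; the choice $\rho=1$ is always available.
\begin{enumerate}[(i)]
\item We give a finite-sample interval for $\theta$ that allows any sparsity, any number and sizes of communities, and any community detection rule (Proposition~\ref{prop:finite}). It can be used with the split of AWK.
\item For communities of size $s$, its length is of order at most
\begin{equation}\label{eq:rate}
\frac{\sqrt\rho}{s}\Big\{1+\rho\sqrt{\epsilon s\log(en/s)}\Big\},
\end{equation}
where $\epsilon$ is the fraction of the Fisher information given to the train network and $\epsilon\rho s\gtrsim\log(en/s)$. In the worst case over detection rules, no interval has smaller order, under any split that randomizes node pairs independently and has the same $\epsilon$ (Proposition~\ref{prop:lower} and Corollary~\ref{cor:minimax}).
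\item When the second term in braces tends to zero, a Wald interval has asymptotically exact coverage of $\theta$ (Proposition~\ref{prop:wald}). This includes networks of bounded expected degree.
\item In the dense setting of AWK, the minimax length over mean matrices of rank at most $r$ is of order $\sqrt r/n$, for all $2\le r\le n$ (Propositions~\ref{prop:rank} and~\ref{prop:lower}). Without a rank restriction, the probability that the AWK interval contains $\theta$ can tend to zero (Proposition~\ref{prop:fail}).
\end{enumerate}
Our guarantees condition on the train network, and hold for all train networks outside a set of very small probability. We prove that this exception cannot be removed.

The closest alternative is due to \citet{aam}, whose intervals are asymptotically valid simultaneously over all pairs of groups of size proportional to $n$. They need no split and no bound $\rho$. For a homogeneous network of density $\rho$, however, simultaneous coverage leads to a length of order $\sqrt{\rho/n}$. With $s\asymp n$, the length \eqref{eq:rate} is this quantity multiplied by $n^{-1/2}+\rho\sqrt\epsilon$. We also take a union bound over groups, but we apply it only to a second-order remainder. \citet{crry} split the edges of a network in order to test sample eigenvectors, and under that split our statistic is computed from their rescaled test network. The 2021 version of their paper treats Poisson edges, and its Remark~3.1 identifies dependence as the obstacle for Bernoulli edges. (We understand that a later revision covers Bernoulli edges for the eigenvector test, and have not compared its conditions with ours.) \citet{llz}, \citet{ww} and \citet{ywm} split a binary network for the different purpose of model selection.

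Several ingredients are borrowed. Bernoulli fission is due to \citet{leiner}. Our estimator follows the pattern of augmented inverse probability weighting \citep{rrz}, with cross-fitting \citep{dml} in Section~\ref{sec:rank}. Widening an interval by a bound on its bias is the approach of, for example, \citet{ak}. The lower bounds start from the classical fact that a single Bernoulli trial identifies only the mean of a mixing distribution \citep{robbins}, and evaluate length at one point of the parameter space, as in \citet{low}.

Section~\ref{sec:strategy} states the goal, and Sections~\ref{sec:split}--\ref{sec:inference} carry out the three steps of the procedure. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} a discussion. The Supplement treats undirected networks and contains all proofs.

\section{The general strategy}\label{sec:strategy}

The adjacency matrix $A\in\{0,1\}^{n\times n}$ has independent entries $A_{ij}\sim\Bern(M_{ij})$, where $M\in[0,\rho]^{n\times n}$ is unknown and $\rho\in(0,1]$. We call a pair $(i,j)$ a \emph{dyad}. For a matrix $X$ and a set of dyads $\Ic$, we write $X(\Ic):=\sum_{(i,j)\in\Ic}X_{ij}$. Like AWK, we present the directed case with self-loops; see Supplement~\ref{app:undirected} for other cases. We retain their three steps and change the last.

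\begin{algorithm}[Inference on selected connectivities]\leavevmode
\begin{enumerate}[I.]
\item Randomize $A$ to obtain a train network $Y$, and form a reweighted test network $G$.
\item Use $Y$ to estimate communities and to choose a contrast $\theta$ of their mean connectivities.
\item Estimate $\theta$ by the same contrast of $G$, and allow for both the conditional variance and the conditional bias of this estimate.
\end{enumerate}
\end{algorithm}

Let $\Fc$ be the $\sigma$-field generated by $Y$ and by any auxiliary randomness that is independent of $(A,Y)$. Given $\alpha,\eta\in(0,1)$, we seek an interval $\Cc$ such that, for every $M$,
\begin{equation}\label{eq:goal}
P(\theta\in\Cc\mid\Fc)\ge1-\alpha\quad\text{on an event }\Ec\in\Fc\text{ with }P(\Ec)\ge1-\eta .
\end{equation}
Our events $\Ec$ depend on $M$, but not on the rule used in Step~II. For communities of linear size we take $\eta$ exponentially small in $n$. Property \eqref{eq:goal} implies that the coverage given any selection event $\mathcal S\in\Fc$, which is the selective coverage of \citet{fst}, is at least $(1-\alpha)\{1-\eta/P(\mathcal S)\}$. In particular, the unconditional coverage is at least $1-\alpha-\eta$.

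\section{Step I: splitting and reweighting the network}\label{sec:split}

Fix $\gamma_0\ge0$ and $\gamma_1>0$ with $\delta:=1-\gamma_0-\gamma_1>0$. Independently across dyads, obtain $Y$ from $A$ by changing each zero to a one with probability $\gamma_0$, and each one to a zero with probability $\gamma_1$. Two cases are of particular interest. \emph{Symmetric fission}, with $\gamma_0=\gamma_1=\gamma\in(0,1/2)$, is the split used by AWK. \emph{Edge thinning}, with $\gamma_0=0$, keeps each edge with probability $\delta$.

For $m\in[0,1]$, let
\[
q_m(1):=\gamma_0+\delta m,\qquad q_m(0):=1-q_m(1).
\]
Thus $q_m$ is the distribution of a train edge when the original edge is $\Bern(m)$. Let $(m_{ij})$ be an $\Fc$-measurable \emph{pilot} matrix with entries in $[0,1]$, required to be zero if $\gamma_0=0$. We define the reweighted test network by
\begin{equation}\label{eq:G}
G_{ij}:=m_{ij}+(A_{ij}-m_{ij})\,\frac{q_{m_{ij}}(Y_{ij})}{q_{A_{ij}}(Y_{ij})}.
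\end{equation}
Except in Section~\ref{sec:rank}, the pilot is zero, so that $G_{ij}=A_{ij}\,q_0(Y_{ij})/q_1(Y_{ij})$. Under edge thinning this is $(A_{ij}-Y_{ij})/(1-\delta)$. Two constants will appear throughout:
\[
\lambda:=\frac{1-\gamma_0}{\gamma_1},\qquad \kappa:=\frac{\delta^2\rho}{\gamma_1(\gamma_0+\delta\rho)} .
\]
Both are at most $1/\gamma_1$, and $\lambda>1$. We show in Section~\ref{sec:lower} that $\kappa$ is comparable to the fraction of information in the train network.

\begin{proposition}[Reweighting for Bernoulli edges]\label{prop:identity}\leavevmode
\begin{enumerate}[(i)]
\item Given $\Fc$, the $G_{ij}$ are independent, and $\E[G_{ij}\mid\Fc]=M_{ij}+R_{ij}$, where
\begin{equation}\label{eq:R}
R_{ij}:=-(M_{ij}-m_{ij})^2\,\frac{q_1(Y_{ij})-q_0(Y_{ij})}{q_{M_{ij}}(Y_{ij})}.
\end{equation}
\item If the pilot is non-random, then the $R_{ij}$ are independent and have mean zero.
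\item If the pilot is zero, then $0\le G_{ij}\le\lambda$, $\E[G_{ij}\mid\Fc]\le\lambda M_{ij}$, and
\[
(1-Y_{ij})M_{ij}\le\E[G_{ij}^2\mid\Fc]\le\lambda^2M_{ij},\qquad |R_{ij}|\le\lambda\rho,\qquad \E[R_{ij}^2]\le\kappa\rho^2M_{ij}.
\]
\end{enumerate}
\end{proposition}

The conditional bias $R_{ij}$ is quadratic in the error of the pilot, and it averages to zero over the train network. A community detection rule can therefore accumulate bias only by finding a block on which a small, centered noise matrix happens to have a large sum.

\section{Step II: the selected parameter}\label{sec:target}

A \emph{selection rule} returns a partition of the nodes into $K$ non-empty communities of sizes $n_1,\dots,n_K$, together with coefficients $u=(u_{k\ell})$ satisfying $\sum_{k,\ell}u_{k\ell}^2=1$. All of these, including $K$, may be arbitrary $\Fc$-measurable quantities. Let $\Ikl$ be the set of dyads from the $k$th community to the $\ell$th. The selected parameter, which is that of equation (4) of AWK, is
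\[
\theta:=\sum_{k,\ell}u_{k\ell}B_{k\ell},\qquad B_{k\ell}:=\frac{M(\Ikl)}{n_kn_\ell}.
\]
With $w_{k\ell}:=u_{k\ell}/(n_kn_\ell)$, we estimate it by
\begin{equation}\label{eq:thetahat}
\hat\theta:=\sum_{k,\ell}w_{k\ell}\,G(\Ikl).
\end{equation}
Finite-sample coverage will require no assumption on the selection rule. To state rates, we use the following condition, in which $C_0\ge1$ is a constant, $s\in\{1,\dots,n\}$ is non-random, and
\[
L:=\log(en/s).
\]

\begin{condition}\label{cond}
We have $\gamma_1\ge1/C_0$ and $\sum_{k,\ell}|u_{k\ell}|\le C_0$. Furthermore, $n_k,n_\ell\in[s,C_0s]$ whenever $u_{k\ell}\ne0$.
\end{condition}

The setting of Proposition~8 of AWK satisfies Condition~\ref{cond} with $s\asymp n$ and $L\asymp1$.

\section{Step III: inference for the selected parameter}\label{sec:inference}

\subsection{Networks with arbitrary edge probabilities}\label{sec:finite}

Take the pilot to be zero. Set $x:=\log(3/\alpha)$, $x':=\log(3K^2/\alpha)$, and
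\[
h(a,b):=\log\left\{\frac{2n^2}{\eta}\binom na\binom nb\right\},\qquad
b_{k\ell}(t):=\rho\sqrt{2\kappa\,h(n_k,n_\ell)\,t}+\frac{\lambda\rho\,h(n_k,n_\ell)}3 .
\]
The function $b_{k\ell}$ bounds the bias on a block whose expected number of edges is $t$. To bound that number from the data, let $t_{k\ell}$ be the largest $t\in[0,\rho n_kn_\ell]$ for which
\begin{equation}\label{eq:t}
t\le G(\Ikl)+\lambda\sqrt{2x't}+\lambda x'/3+b_{k\ell}(t).
\end{equation}
This is a quadratic inequality in $\sqrt t$, and $t=0$ satisfies it. The half-width of our interval is
\[
H:=\lambda\Big(2x\sum_{k,\ell}w_{k\ell}^2\,t_{k\ell}\Big)^{1/2}+\frac{\lambda x}3\max_{k,\ell}|w_{k\ell}|+\sum_{k,\ell}|w_{k\ell}|\,b_{k\ell}(t_{k\ell}).
\]

\begin{proposition}\label{prop:finite}
Let $M\in[0,\rho]^{n\times n}$ be arbitrary.
\begin{enumerate}[(a)]
\item There is an event $\Ec$ determined by $Y$, with $P(\Ec)\ge1-\eta$, such that for every selection rule
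\[
P\big(\theta\in[\hat\theta\pm H]\;\big|\;\Fc\big)\ge1-\alpha\quad\text{on }\Ec .
\]
\item Suppose that Condition~\ref{cond} holds and that $\eta=e^{-sL}$. Let $p$ be any number such that $\kappa ps\ge L$, and such that $B_{k\ell}\le p$ whenever $u_{k\ell}\ne0$. Then, for a constant $C$ depending only on $\alpha$ and $C_0$,
\[
\E[H\mid\Fc]\le C\,\frac{\sqrt p}{s}\Big(1+\rho\sqrt{\kappa sL}\Big).
\]
\end{enumerate}
\end{proposition}

The interval does not use $p$, so its length adapts to the density of the selected blocks. The factor $\sqrt p/s$ is the order of the standard error for communities fixed in advance, and the factor in parentheses is the cost of selection.

\begin{remark}\label{rem:free}
With $\rho=1$, Proposition~\ref{prop:finite}(a) assumes only that the edges are independent. Suppose that $s\asymp n$, and that we use edge thinning with $\delta=D/(np)\le1/2$ and $D\ge L$, so that the train network has expected degrees of order at most $D$ within the selected blocks. The expected length is then $O(\sqrt D/n)$, even if the network is dense.
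\end{remark}

\subsection{Sparse networks}\label{sec:wald}

When the cost of selection is negligible, no allowance for bias is needed. Keep the zero pilot, and define
\[
\hat\sigma^2:=\sum_{k,\ell}w_{k\ell}^2\sum_{(i,j)\in\Ikl}G_{ij}^2 .
\]
In the next result, everything except $\alpha$ and $C_0$ may depend on $n$, and $\phi_{1-\alpha/2}$ denotes a standard normal quantile.

\begin{proposition}\label{prop:wald}
Consider a sequence of networks with $M\in[0,\rho]^{n\times n}$. Suppose that $\rho s^2\to\infty$, that $\rho L^2\to0$, and that
\begin{equation}\label{eq:threshold}
\kappa\rho^2sL\to0 .
\end{equation}
There are events $\Ec_n$ determined by $Y$, not depending on the selection rule and with $P(\Ec_n)\ge1-2e^{-sL}$, such that
\[
\lim_{n\to\infty}P\big(\theta\in[\hat\theta\pm\phi_{1-\alpha/2}\,\hat\sigma]\;\big|\;\Fc\big)=1-\alpha
\]
along every sequence of realizations in $\Ec_n$ for which Condition~\ref{cond} holds and $\sum_{k,\ell}u_{k\ell}^2B_{k\ell}\ge\rho/C_0$.
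\end{proposition}

This interval does not use $\rho$. Its limiting coverage equals $1-\alpha$ even when the edge probabilities vary within the estimated blocks.

\begin{remark}\label{rem:threshold}
Let $s\asymp n$. For edge thinning with fixed $\delta$ we have $\kappa\asymp1$, and \eqref{eq:threshold} becomes $n\rho=o(n^{1/2})$. For symmetric fission with fixed $\gamma$, which gives a less informative train network, we have $\kappa\asymp\rho$, and \eqref{eq:threshold} becomes $n\rho=o(n^{2/3})$.

Furthermore, whenever $\rho\to0$ and $n\rho\to\infty$, we can thin with $\delta\to0$ in such a way that $\delta n\rho\to\infty$ and $\delta n\rho^2\to0$. Then \eqref{eq:threshold} holds and $\lambda\to1$. By Proposition~\ref{prop:identity}(iii), the conditional variance of $\hat\theta$ is at most $1+o(1)$ times the variance of the unsplit estimator $\sum w_{k\ell}A(\Ikl)$ for the same communities fixed in advance.
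\end{remark}

\subsection{Dense networks with a rank constraint}\label{sec:rank}

In a dense network, a good pilot reduces the bias \eqref{eq:R}. Consider symmetric fission, and suppose that $\rank(M)\le r$ for a known $r$. This holds for stochastic block models with at most $r$ blocks, for their degree-corrected and mixed membership variants, and for random dot product graphs of dimension at most $r$.

As auxiliary randomness, draw independent fold labels $F_{ij}\sim\Bern(1/2)$. For $f\in\{0,1\}$, let
\[
X^{(f)}_{ij}:=\frac12+\frac2\delta\,1\{F_{ij}\ne f\}\Big(Y_{ij}-\frac12\Big),
\]
and let $\tilde M^{(f)}$ be the singular value decomposition of $X^{(f)}$ truncated at rank $r$. The pilot $m_{ij}$ is the point of $[0,1]$ nearest to $\tilde M^{(F_{ij})}_{ij}$. The selection rule may still use all of $Y$.

\begin{proposition}\label{prop:rank}
Let $M\in[0,1]^{n\times n}$ have rank at most $r$. Define $\hat\theta$ by \eqref{eq:G} and \eqref{eq:thetahat} with this pilot, and let
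\[
H_r:=\lambda\Big\{\frac{\log(2/\alpha)}2\sum_{k,\ell}\frac{u_{k\ell}^2}{n_kn_\ell}\Big\}^{1/2}+\frac{56\,n\sqrt r}{\gamma(1-\gamma)}\sum_{k,\ell}|w_{k\ell}| .
\]
Then $[\hat\theta\pm H_r]$ satisfies \eqref{eq:goal} with $\eta=4e^{-n}$, for every selection rule. Under Condition~\ref{cond} with $s\asymp n$, we have $H_r=O(\sqrt r/n)$.
\end{proposition}

For bounded $r$, this length has the same order as that of the AWK interval. In contrast to their Corollary~1, the estimated communities need not agree with any true communities. No lower bound on the singular values of $M$ is assumed.

\section{Lower bounds on the interval length}\label{sec:lower}

We now allow any \emph{dyadwise split}: given $A$, the $Y_{ij}$ are drawn independently from a known Markov kernel $Q(\cdot\mid A_{ij})$ with values in an arbitrary space. This includes the splits of Section~\ref{sec:split}, additive noise, holding out dyads at random as in \citet{llz}, and $Y=A$. Let $P_p$ and $\E_p$ refer to the model in which $M_{ij}=p$ for all dyads, and define
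\begin{equation}\label{eq:eps}
U_{ij}:=\E_p[A_{ij}\mid Y_{ij}]-p,\qquad \epsilon(p):=\frac{\E_p[U_{ij}^2]}{p(1-p)}\in[0,1].
\end{equation}
The score of $Y_{ij}$ at $p$ is $U_{ij}/\{p(1-p)\}$, so $\epsilon(p)$ is the fraction of the Fisher information in $A_{ij}$ that is retained by $Y_{ij}$.

We call an interval $\Cc$ \emph{valid over} a class of mean matrices if $P(B_{11}\in\Cc)\ge1-\alpha$ for every $M$ in the class. This asks only for unconditional coverage. The interval may depend on $A$, on $Y$ and on independent randomness, and it may be tailored to the selection rule. We write $|\Cc|$ for its length.

\begin{proposition}\label{prop:lower}
Fix $\alpha\in(0,1/2)$.
\begin{enumerate}[(a)]
\item There are constants $c>0$ and $s_0$, depending only on $\alpha$, with the following property. Consider any dyadwise split, any $0<p\le\rho/2$, and any $s_0\le s\le n/2$ such that $\epsilon(p)\,ps\ge L$. There is a selection rule with $K=2$ and $n_1=s$ for which every interval that is valid over $[0,\rho]^{n\times n}$ satisfies
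\[
\E_p|\Cc|\ge c\,\frac{\sqrt p}s\Big(1+\rho\sqrt{\epsilon(p)\,sL}\Big).
\]
\item Consider symmetric fission. There are constants $c>0$ and $n_0$, depending only on $\alpha$ and $\gamma$, with the following property. For $n\ge n_0$ and $2\le r\le n$, there is a selection rule with $K=2$ and $n_1=\lfloor n/2\rfloor$ for which every interval that is valid over $\{M\in[1/4,3/4]^{n\times n}:\rank(M)\le r\}$ satisfies $\E_{1/2}|\Cc|\ge c\sqrt r/n$.
\end{enumerate}
\end{proposition}

For the splits of Section~\ref{sec:split}, the rule used in the proof is simple: it starts from a fixed set of seed nodes, and adds nodes that receive many train edges from the seeds.

Part (b) shows that Proposition~\ref{prop:rank} has the optimal order. To compare part (a) with Proposition~\ref{prop:finite}, note that the splits of Section~\ref{sec:split} have $\epsilon(p)=\delta^2p(1-p)/\{q_p(0)q_p(1)\}$. Since $\gamma_1\le q_p(0)\le1$ and $p/q_p(1)$ is non-decreasing in $p$,
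\begin{equation}\label{eq:kappaeps}
\gamma_1\kappa/4\le\epsilon(\rho/2)\le\kappa .
\end{equation}
Define the minimax length
\[
\mathcal L^*:=\sup_{\text{rules with }n_1=s}\ \ \inf_{\Cc\text{ valid over }[0,\rho]^{n\times n}}\ \ \sup_{M\in[0,\rho]^{n\times n}}\E|\Cc| .
\]

\begin{corollary}\label{cor:minimax}
Fix $\alpha\in(0,1/2)$, and consider a split from Section~\ref{sec:split} with $\gamma_1\ge1/C_0$. If $s\le n/2$ exceeds a constant depending only on $\alpha$, and $\kappa\rho s\ge8C_0L$, then
\[
\mathcal L^*\asymp\frac{\sqrt\rho}s\Big(1+\rho\sqrt{\kappa sL}\Big),
\]
with constants depending only on $\alpha$ and $C_0$. The interval of Proposition~\ref{prop:finite} attains this order.
\end{corollary}

\begin{remark}\label{rem:consequences}
If $\kappa\rho^2sL\to\infty$ in Corollary~\ref{cor:minimax}, then for some rule no interval of expected length $O(\sqrt\rho/s)$ is valid. Thus \eqref{eq:threshold}, and the degree thresholds $n^{1/2}$ and $n^{2/3}$ of Remark~\ref{rem:threshold}, are sharp in order.

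For edge thinning with $\delta\le1/2$, we have $\epsilon(p)\asymp\delta\asymp\kappa$ for every $p\le1/2$. Propositions~\ref{prop:finite}(b) and~\ref{prop:lower}(a) then agree for all $p\le\rho/2$ in their common range. Consequently, edge thinning is rate-optimal among dyadwise splits that give comparable information to the train network. Moreover, the dependence on the assumed bound $\rho$ is unavoidable, even when the true density $p$ is far smaller.
\end{remark}

Our last result concerns the dense setting of AWK. It shows that their interval cannot be used for $\theta$ in general, and that $\eta=0$ is not attainable in \eqref{eq:goal} by intervals of vanishing length.

\begin{proposition}\label{prop:fail}
Consider symmetric fission with fixed $\gamma$, let $\alpha\in(0,1/2)$, and let $\theta=B_{11}$.
\begin{enumerate}[(a)]
\item There are matrices $M_n\in[1/4,3/4]^{n\times n}$, and selection rules with $K=2$ and $n_1=\lfloor n/2\rfloor$, for which the probability that the interval in Proposition~8 of AWK contains $\theta$ tends to zero.
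\item Take any deterministic selection rules and any train networks $y_n$ for which $n_1\to\infty$. If $P(\theta\in\Cc_n\mid Y=y_n)\ge1-\alpha$ for all $M\in[1/4,3/4]^{n\times n}$, then $\liminf_{n}\E_{1/2}[\,|\Cc_n|\mid Y=y_n]>0$.
\end{enumerate}
\end{proposition}

Part (a) is consistent with Proposition~8 of AWK, whose guarantee concerns $\xi$.

\section{Discussion}\label{sec:discussion}

The dependence between the two parts of a split Bernoulli network need not force a change of target. The mean connectivities among estimated communities admit finite-sample intervals, and the dependence multiplies their optimal length by a factor of order $1+\rho\sqrt{\epsilon s\log(en/s)}$. Where this factor is close to one, an analyst can use the Wald interval of Proposition~\ref{prop:wald}. Elsewhere, Proposition~\ref{prop:finite} remains valid.

Our optimality statements concern orders of magnitude. The constants are conservative, especially in Proposition~\ref{prop:rank}, and we have not studied the intervals numerically. The lower bounds are worst-case over selection rules, so a particular rule such as spectral clustering may admit shorter intervals. They also do not cover splits in which the randomization of one dyad depends on other dyads. Finally, we have determined the minimax length under a bound on the edge probabilities, and under a bound on the rank in dense networks. We leave open the minimax length when both are imposed.

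\clearpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Undirected networks and networks without self-loops}\label{app:undirected}

Propositions~\ref{prop:finite} and~\ref{prop:wald} allow entries of $M$ to vanish. An undirected network without self-loops is therefore a special case, with $A_{ij}=M_{ij}=0$ for $i\ge j$; the selection rule may ignore the corresponding entries of $Y$. The undirected mean connectivity between two distinct communities is then $B_{k\ell}+B_{\ell k}$, and that within a community of size at least two is $2n_kB_{kk}/(n_k-1)$. Any non-zero contrast of these is a known multiple of a parameter of the form $\theta$. Undirected networks with self-loops, and directed networks without them, are handled in the same way. We state Propositions~\ref{prop:rank}--\ref{prop:fail} and Corollary~\ref{cor:minimax} only for the directed model of Section~\ref{sec:strategy}.

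\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Machinery for the upper and lower bounds}\label{app:machinery}

We use two standard inequalities \citep[Theorems 2.8 and 2.10]{blm}. Let $Z_i$ be finitely many independent centered random variables, and let $z>0$. If $Z_i$ lies in an interval of length $a_i$, then Hoeffding's inequality states that
\[
P\Big\{\sum_iZ_i>\Big(\frac z2\sum_ia_i^2\Big)^{1/2}\Big\}\le e^{-z}.
\]
If $|Z_i|\le a$ and $\sum_i\E[Z_i^2]\le v$, then Bernstein's inequality states that
\[
P\Big\{\sum_iZ_i>\sqrt{2vz}+az/3\Big\}\le e^{-z}.
\]
The lower bounds rest on two lemmas. The first is a standard type of estimate for a maximum, which we prove for completeness.

\begin{lemma}\label{lem:max}
Let $g\ge2$, and let $N_1,\dots,N_g$ be independent copies of a sum $N$ of independent centered variables, each bounded by one in absolute value. Suppose that $\nu:=\Var(N)\ge c_0\log g$, where $c_0\in(0,1]$. Then $N^*:=\max_jN_j$ satisfies
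\[
\E[N^*]\ge c\sqrt{\nu\log g},\qquad \E[(N^*)^2]\le C\nu\log g,
\]
where $c,C>0$ depend only on $c_0$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and a union bound, $\max_j|N_j|$ exceeds $\sqrt{2\nu(z+\log 2g)}+(z+\log2g)/3$ with probability at most $e^{-z}$. Integrating this tail bound gives $\E[(N^*)^2]\le C(\nu\log g+\log^2g)$, which proves the second claim.

For the first claim, let $Z:=N_1-N_2$. Then $\E[Z^2]=2\nu$ and $\E[Z^4]\le12\nu^2+2\nu$. By H\"older's inequality and the bound $\nu\ge c_0\log2$,
\[
\E[N^*]\ge\frac12\E|Z|\ge\frac{(\E[Z^2])^{3/2}}{2(\E[Z^4])^{1/2}}\ge c\sqrt\nu .
\]
This suffices if $c_0\log g\le48\log2$.

Otherwise, let $t:=\frac12(c_0\log g/\nu)^{1/2}\le\frac12$. We have $1+z+z^2/3\le e^z\le1+z+z^2$ for $|z|\le1$, and $1+z\ge e^{z/2}$ for $z\in[0,1]$. Applying these to each summand gives $\E[e^{tN}]\ge e^{t^2\nu/6}$ and $\E[e^{2tN}]\le e^{4t^2\nu}\le g$. By the Paley--Zygmund inequality,
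\[
P\Big(e^{tN}\ge\tfrac12\E[e^{tN}]\Big)\ge\frac{(\E[e^{tN}])^2}{4\E[e^{2tN}]}\ge\frac1{4g}.
\]
On this event, $tN\ge t^2\nu/6-\log2\ge t^2\nu/12$, so that $N\ge a:=\sqrt{c_0\nu\log g}/24$. Finally, $\E[(a-N_1)_+]\ge a$ by Jensen's inequality. By independence,
\[
\E[N^*]=\E[N^*-N_1]\ge P\Big(\max_{j\ge2}N_j\ge a\Big)\E[(a-N_1)_+]\ge(1-e^{-1/8})\,a .\qedhere
\]
\end{proof}

We next describe the selection rule and the prior that are used in the lower bounds. Fix a dyadwise split, $p\in(0,1)$, and $2\le s\le n/2$. Let $s_1:=\lceil s/2\rceil$, $J:=\lfloor s/2\rfloor$ and $g:=\lfloor n/s\rfloor\ge2$, and fix $d\in\{1,\dots,s_1\}$. Note that $\log g\le L\le4\log g$. Since $Jg\le n-s_1$, we can fix $J$ disjoint groups of $g$ nodes each, none of which meets $\{1,\dots,s_1\}$.

\emph{The rule.} With $U_{ij}$ as in \eqref{eq:eps}, let $N_j:=\sum_{i\le d}U_{ij}$. From each group, choose the node $j$ with the largest $N_j$, breaking ties by index. The first community consists of the $J$ chosen nodes and the nodes $1,\dots,s_1$, so $n_1=s$. The second community consists of all other nodes.

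\emph{The prior.} Let $\Lambda$ be a distribution on $[0,\rho]$ with mean $p$ and variance $\beta p(1-p)>0$. If $i\le d$ and $j$ belongs to one of the groups, draw $M_{ij}$ from $\Lambda$, independently across dyads. Set all other entries equal to $p$. All rows after the $d$th coincide, so $\rank(M)\le d+1$. Let $P_*$ denote the resulting joint law of $(M,A,Y)$.

\begin{lemma}\label{lem:mix}
The law of $(A,Y)$ is the same under $P_*$ and $P_p$. Suppose that $\nu:=d\,\epsilon(p)\,p(1-p)\ge c_0\log g$ with $c_0\in(0,1]$, and let $\zeta:=\beta\sqrt{\nu\log g}$. Then, for constants $c,C>0$ depending only on $c_0$,
\begin{equation}\label{eq:gap}
P_*\Big(B_{11}-p<\frac{c\zeta}s\Big)\le\pi_*:=\frac Cs\Big(1+\frac{\rho dp}{\zeta^2}+\frac\rho\zeta\Big).
\end{equation}
If $\Cc$ is valid over a class that contains the constant matrix with entries $p$ and the support of the prior, then
\begin{equation}\label{eq:length}
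\E_p|\Cc|\ge(1-2\alpha-\pi_*)\,c\zeta/s .
\end{equation}
\end{lemma}

\begin{proof}
After integrating out $M$, the $A_{ij}$ are independent $\Bern(p)$ variables, and the kernel that produces $Y$ does not depend on $M$. This proves the first claim.

Consider a dyad at which $M_{ij}$ is random. Since $A_{ij}$ is binary and its covariance with $M_{ij}$ equals $\Var(M_{ij})$, we have $\E_*[M_{ij}-p\mid A_{ij}]=\beta(A_{ij}-p)$. Since $Y_{ij}$ and $M_{ij}$ are independent given $A_{ij}$, and different dyads are independent, $\E_*[M_{ij}-p\mid Y]=\beta U_{ij}$.

If $j$ is the node chosen from the $a$th group, let $V_a:=\sum_{i\le d}(M_{ij}-p)$. The variables $V_1,\dots,V_J$ are independent and identically distributed, and $B_{11}-p=s^{-2}\sum_aV_a$. Let $N^*$ be the maximum of $N_j$ over the first group, so that $\E_*[V_1\mid Y]=\beta N^*$. Given $Y$, the entries of $M$ are independent, and $M_{ij}^2\le\rho M_{ij}$. Hence $\Var_*(V_1\mid Y)\le\rho(dp+\beta N^*)$. Each $N_j$ has variance $\nu$, so Lemma~\ref{lem:max} gives
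\[
\mu:=\E_*[V_1]\ge c\zeta,\qquad \Var_*(V_1)\le C\zeta^2+\rho dp+\rho\mu .
\]
By Chebyshev's inequality, $P_*(\sum_aV_a<J\mu/2)\le4\Var_*(V_1)/(J\mu^2)$. As $J\ge s/3$, this proves \eqref{eq:gap} after adjusting the constants.

Averaging the coverage guarantee over the prior gives $P_*(B_{11}\in\Cc)\ge1-\alpha$. By the first claim, $P_*(p\in\Cc)=P_p(p\in\Cc)\ge1-\alpha$. Therefore $P_*(|\Cc|\ge c\zeta/s)\ge1-2\alpha-\pi_*$. The law of $|\Cc|$ is the same under $P_*$ and $P_p$, which proves \eqref{eq:length}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:identity}}

We suppress the subscript $ij$. Given $\Fc$, the pilot is fixed, the entries of $A$ are independent, and
\[
P(A=1\mid\Fc)=\frac{Mq_1(Y)}{q_M(Y)},\qquad P(A=0\mid\Fc)=\frac{(1-M)q_0(Y)}{q_M(Y)} .
\]
Hence
\[
\E\Big[\frac{A-m}{q_A(Y)}\;\Big|\;\Fc\Big]=\frac{M(1-m)-(1-M)m}{q_M(Y)}=\frac{M-m}{q_M(Y)} .
\]
This remains true if $\gamma_0=0$, because then $m=0$ and the outcome $A=0$ contributes nothing. It follows that $\E[G\mid\Fc]=m+(M-m)q_m(Y)/q_M(Y)$. Substituting $q_m=q_M-(M-m)(q_1-q_0)$ proves (i).

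For (ii), each $R_{ij}$ is a function of $Y_{ij}$ alone, and $\E[R]=-(M-m)^2\sum_y\{q_1(y)-q_0(y)\}=0$. This calculation requires $q_M(y)>0$ for both values of $y$. The only exception is $\gamma_0=M=0$, in which case $R=0$.

For (iii), we have $G=Aq_0(Y)/q_1(Y)$, and so
\[
\E[G\mid\Fc]=M\,\frac{q_0(Y)}{q_M(Y)},\qquad \E[G^2\mid\Fc]=M\,\frac{q_0(Y)}{q_M(Y)}\cdot\frac{q_0(Y)}{q_1(Y)} .
\]
Both ratios lie in $[1,\lambda]$ when $Y=0$, and in $[0,1]$ when $Y=1$. This gives every claim but the last. For $M>0$,
\[
\E[R^2]=\frac{M^4\delta^2}{q_M(0)q_M(1)}\le M^3\,\frac{\delta^2M}{\gamma_1(\gamma_0+\delta M)}\le\kappa\rho^2M,
\]
since $q_M(0)\ge\gamma_1$ and $M/(\gamma_0+\delta M)$ is non-decreasing in $M$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

\emph{Part (a).} Let $\Ec$ be the event that, for all non-empty sets of nodes $S$ and $T$,
\begin{equation}\label{eq:E}
|R(S\times T)|\le\rho\sqrt{2\kappa\,h(|S|,|T|)\,M(S\times T)}+\lambda\rho\,h(|S|,|T|)/3 .
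\end{equation}
By Proposition~\ref{prop:identity}(ii)--(iii) and Bernstein's inequality, a given pair $(S,T)$ violates \eqref{eq:E} with probability at most $2e^{-h(|S|,|T|)}$. Therefore
\[
P(\Ec^c)\le\sum_{a,b=1}^n\binom na\binom nb\,2e^{-h(a,b)}=\eta .
\]
On $\Ec$, whichever communities are selected, $|R(\Ikl)|\le b_{k\ell}(M(\Ikl))$ for all $k$ and $\ell$.

Now condition on $\Fc$, at a realization in $\Ec$. The variables $G_{ij}-M_{ij}-R_{ij}$ are independent and centered, are bounded by $\lambda$ in absolute value, and have variances at most $\lambda^2M_{ij}$. By Bernstein's inequality and a union bound over the $K^2$ blocks, with conditional probability at least $1-\alpha/3$,
\[
M(\Ikl)+R(\Ikl)\le G(\Ikl)+\lambda\sqrt{2x'M(\Ikl)}+\lambda x'/3\quad\text{for all }k,\ell .
\]
When this holds, $t=M(\Ikl)$ lies in $[0,\rho n_kn_\ell]$ and satisfies \eqref{eq:t}, so $M(\Ikl)\le t_{k\ell}$. By Bernstein's inequality again, with conditional probability at least $1-2\alpha/3$,
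\[
\Big|\hat\theta-\theta-\sum_{k,\ell}w_{k\ell}R(\Ikl)\Big|\le\lambda\Big(2x\sum_{k,\ell}w_{k\ell}^2M(\Ikl)\Big)^{1/2}+\frac{\lambda x}3\max_{k,\ell}|w_{k\ell}| .
\]
Each $b_{k\ell}$ is increasing, so $|\hat\theta-\theta|\le H$ on the intersection of these two events.

\medskip\noindent\emph{Part (b).} Here $C$ denotes constants depending only on $\alpha$ and $C_0$. Recall that $\lambda,\kappa\le C_0$, and consider a block with $u_{k\ell}\ne0$. The function $z\mapsto z\log(en/z)$ is increasing on $[1,n]$, so $\log(en)\le sL$. Also, $\log\binom n{n_k}\le n_k\log(en/n_k)\le C_0sL$, and likewise for $n_\ell$. Since $K\le n$, we obtain $h(n_k,n_\ell)+x'\le CsL$. Thus \eqref{eq:t} implies
\[
t_{k\ell}\le G(\Ikl)+C\sqrt{sL\,t_{k\ell}}+CsL,\qquad\text{and hence}\qquad t_{k\ell}\le2G(\Ikl)+CsL .
\]
By Proposition~\ref{prop:identity}(iii), $\E[G(\Ikl)\mid\Fc]\le\lambda n_kn_\ell B_{k\ell}\le Cps^2$. By assumption, $sL\le\kappa ps^2$. It follows that $\E[t_{k\ell}\mid\Fc]\le Cps^2$. Using Jensen's inequality and $|w_{k\ell}|\le|u_{k\ell}|/s^2$,
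\[
\E[H\mid\Fc]\le\frac C{s^2}\Big(s\sqrt p+1+s\sqrt p\,\rho\sqrt{\kappa sL}+\rho sL\Big).
\]
Finally, the inequalities $1\le sL\le\kappa ps^2$ show that the second term is at most $\sqrt{C_0}$ times the first, and that the fourth is at most the third. \qed

\subsection{Proof of Proposition~\ref{prop:wald}}

Take $\eta=e^{-sL}$ in the definition of $h$. Let $\Ec_n$ be the event that, for all non-empty $S$ and $T$, both \eqref{eq:E} and
\begin{equation}\label{eq:E2}
\sum_{(i,j)\in S\times T}(1-Y_{ij})M_{ij}\ge\gamma_1M(S\times T)-\rho\sqrt{|S||T|\,h(|S|,|T|)/2}
\end{equation}
hold. Since $\E[1-Y_{ij}]\ge\gamma_1$, Hoeffding's inequality and the preceding union bound give $P(\Ec_n)\ge1-2\eta$.

Condition on $\Fc$, along a sequence of realizations as in the statement. The assumptions $\rho s^2\to\infty$ and $\rho L^2\to0$ imply that $\rho\to0$ and $L/s\to0$. As in the previous proof, $h(n_k,n_\ell)\le CsL$ whenever $u_{k\ell}\ne0$. Let $W_{ij}:=w_{k\ell}$ for $(i,j)\in\Ikl$, so that $\max|W_{ij}|\le s^{-2}$ and $\sum W_{ij}^2\le s^{-2}$.

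Let $v:=\E[\hat\sigma^2\mid\Fc]$. By Proposition~\ref{prop:identity}(iii) and \eqref{eq:E2}, for large $n$,
\begin{equation}\label{eq:v}
v\ge\sum_{k,\ell}\frac{u_{k\ell}^2}{n_kn_\ell}\Big(\gamma_1B_{k\ell}-C\rho\sqrt{L/s}\Big)\ge\frac\rho{s^2}\Big(C_0^{-4}-C\sqrt{L/s}\Big)\ge\frac{c\rho}{s^2}.
\end{equation}
Furthermore,
\[
0\le v-\Var(\hat\theta\mid\Fc)=\sum_{i,j}W_{ij}^2\,\E[G_{ij}\mid\Fc]^2\le\lambda^2\rho^2/s^2=o(v).
\]
The summands $W_{ij}G_{ij}$ of $\hat\theta$ are conditionally independent and bounded in absolute value by $\lambda/s^2$, which is $o(\sqrt v)$ because $\rho s^2\to\infty$. By the Lindeberg--Feller theorem, $(\hat\theta-\E[\hat\theta\mid\Fc])/\sqrt v$ converges in conditional distribution to $\mathcal N(0,1)$. The same bound on the summands gives $\Var(\hat\sigma^2\mid\Fc)\le\lambda^2s^{-4}v=o(v^2)$, so $\hat\sigma^2/v\to1$ in conditional probability.

It remains to bound the bias. By \eqref{eq:E} and \eqref{eq:v},
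\[
\frac{|\E[\hat\theta\mid\Fc]-\theta|}{\sqrt v}\le\frac{C}{s\sqrt\rho}\Big(\rho\sqrt{\kappa sL\cdot\rho s^2}+\rho sL\Big)=C\Big(\sqrt{\kappa\rho^2sL}+\sqrt{\rho L^2}\Big)\to0 .
\]
Slutsky's theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

We first bound the error of the pilot. Let $\|\cdot\|$ denote the operator norm. For each $f$, the matrix $Z:=X^{(f)}-M$ has independent centered entries, each lying in an interval of length $2/\delta$. The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points, and $\|Z\|\le2\max a^\top Zb$, where $a$ and $b$ range over the net \citep[Sections 4.2 and 4.4]{vershynin}. By Hoeffding's inequality, with $\tau:=7\sqrt n/\delta$,
\[
P(\|Z\|>\tau)\le81^n\exp(-\delta^2\tau^2/8)\le e^{-n}.
\]
If $\|Z\|\le\tau$, then $\|\tilde M^{(f)}-X^{(f)}\|\le\tau$, because the truncation is a best approximation of rank at most $r$. So $\tilde M^{(f)}-M$ has operator norm at most $2\tau$ and rank at most $2r$, and its squared Frobenius norm is at most $8r\tau^2$. Projection onto $[0,1]$ does not increase the error of any entry, and leaves it at most one. Define $Q_f:=\sum_{(i,j):F_{ij}=f}(M_{ij}-m_{ij})^4$. With probability at least $1-2e^{-n}$,
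\begin{equation}\label{eq:Q}
Q_0+Q_1\le16r\tau^2=784\,rn/\delta^2 .
\end{equation}

Next we bound the bias. Fix $f$, and condition on all of the fold labels and on the entries of $Y$ outside fold $f$. This fixes the pilot on fold $f$, and hence $Q_f$. The entries of $Y$ in fold $f$ remain independent, with their original distributions. By Proposition~\ref{prop:identity}(ii), the $R_{ij}$ in fold $f$ are then independent and centered. By \eqref{eq:R}, each lies in an interval of length
\[
\frac{\delta\,(M_{ij}-m_{ij})^2}{q_{M_{ij}}(0)\,q_{M_{ij}}(1)}\le\omega\,(M_{ij}-m_{ij})^2,\qquad \omega:=\frac\delta{\gamma(1-\gamma)} .
\]
Apply Hoeffding's inequality with $z=4n$, and take a union bound over the $4^n$ pairs $(S,T)$. Except with probability at most $2\cdot4^ne^{-4n}\le e^{-n}$, the sum of $R_{ij}$ over the part of $S\times T$ in fold $f$ is at most $\omega\sqrt{2nQ_f}$ in absolute value, for all $S$ and $T$. Combining both folds with \eqref{eq:Q} gives an event $\Ec\in\Fc$, of probability at least $1-4e^{-n}$, on which
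\[
\max_{S,T}|R(S\times T)|\le2\omega\sqrt{n(Q_0+Q_1)}\le\frac{56\,n\sqrt r}{\gamma(1-\gamma)} .
\]
On $\Ec$, the second term of $H_r$ therefore bounds $|\E[\hat\theta\mid\Fc]-\theta|$.

Finally, given $\Fc$, the two possible values of $G_{ij}$ differ by $q_{m_{ij}}(Y_{ij})^2/\{\gamma(1-\gamma)\}\le\lambda$. By Hoeffding's inequality, the first term of $H_r$ bounds $|\hat\theta-\E[\hat\theta\mid\Fc]|$ with conditional probability at least $1-\alpha$. The order of $H_r$ follows from $|w_{k\ell}|\le|u_{k\ell}|/s^2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\emph{Part (a).} Write $\epsilon=\epsilon(p)$, and use the rule of Supplement~\ref{app:machinery} with $d=s_1$. We bound $\E_p|\Cc|$ in two ways.

First, let $p':=p-a\sqrt p/s$, where $a\in(0,1]$ will depend only on $\alpha$. Since $ps\ge L\ge1$, we have $p'\ge0$. Let $M'$ equal $p'$ on $\{1,\dots,s_1\}^2$ and $p$ elsewhere. Under $M'$, the parameter $B_{11}$ equals the constant $b':=p-(p-p')s_1^2/s^2$, and $p-b'\ge a\sqrt p/(4s)$. The $\chi^2$ divergence of the law of $(A,Y)$ under $M'$ from its law under $P_p$ is
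\[
\Big\{1+\frac{(p-p')^2}{p(1-p)}\Big\}^{s_1^2}-1\le e^{2a^2}-1 .
\]
Choose $a$ so that the total variation distance, which is at most $\frac12(e^{2a^2}-1)^{1/2}$, does not exceed $(1-2\alpha)/2$. Under $P_p$, the interval then contains both $p$ and $b'$ with probability at least $(1-2\alpha)/2$. Hence
\begin{equation}\label{eq:first}
\E_p|\Cc|\ge c\sqrt p/s .
\end{equation}

Second, let $\Lambda$ be the distribution on $\{0,\rho\}$ with mean $p$. Then $\beta=(\rho-p)/(1-p)\ge\rho/2$ and $\nu\ge\epsilon ps/4\ge L/4\ge(\log g)/4$, so Lemma~\ref{lem:mix} applies with $c_0=1/4$. Let $\Gamma:=\rho^2\epsilon sL$. Since $\log g\ge L/4$,
\[
\zeta^2\ge p\Gamma/64\ge\rho^2/64 .
\]
Therefore $\pi_*\le C/s+C/\Gamma$ for an absolute constant $C$. There are $s_0$ and $\Gamma_0$, depending only on $\alpha$, such that $\pi_*\le(1-2\alpha)/2$ whenever $s\ge s_0$ and $\Gamma\ge\Gamma_0$. In that case \eqref{eq:length} gives $\E_p|\Cc|\ge c\sqrt{p\Gamma}/s$, which together with \eqref{eq:first} proves the claim. If $\Gamma<\Gamma_0$, then \eqref{eq:first} alone suffices.

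\medskip\noindent\emph{Part (b).} Take $p=1/2$, $\rho=3/4$, $s=\lfloor n/2\rfloor$ and $d=\min(r-1,s_1)$, and let $\Lambda$ be uniform on $\{1/4,3/4\}$. The prior is supported on the stated class, which also contains the constant matrix with entries $1/2$. For large $n$ we have $g=2$ and $d\ge r/5$. Moreover, $\epsilon(1/2)=\delta^2$, $\beta=1/4$ and $\nu=d\delta^2/4$. Lemma~\ref{lem:mix} applies with $c_0=\delta^2/4$, and gives $\zeta=\delta\sqrt{d\log2}/8$ and $\pi_*\le C/n$, where $C$ depends only on $\gamma$. The claim follows from \eqref{eq:length}. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

For the upper bound, apply Proposition~\ref{prop:finite} with $\alpha/2$ in place of $\alpha$, with $\eta=e^{-sL}$, and with $p=\rho$. The interval is valid as soon as $e^{-s}\le\alpha/2$, and part (b) of that proposition bounds its expected length. For the lower bound, take $p=\rho/2$. By \eqref{eq:kappaeps}, $\epsilon(p)\ge\kappa/(4C_0)$, and so $\epsilon(p)ps\ge L$. Proposition~\ref{prop:lower}(a) now applies. \qed

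\subsection{Proof of Proposition~\ref{prop:fail}}

For $y\in\{0,1\}$, let $T_y(m):=m\,q_1(y)/q_m(y)$, so that $P(A_{ij}=1\mid Y_{ij}=y)=T_y(M_{ij})$. Each $T_y$ is an increasing bijection of $[0,1]$ with a Lipschitz inverse. The function $T_0$ is strictly convex, and $T_1$ is strictly concave. Let $\Ic^{(y)}:=\{(i,j)\in\Ic_{11}:Y_{ij}=y\}$. Constants below depend only on $\gamma$.

\medskip\noindent\emph{Part (a).} In this notation, the AWK interval is $[\hat\xi\pm\phi_{1-\alpha/2}\,\hat\sigma_{\rm AWK}]$, where
\[
\hat\xi=\sum_y\frac{|\Ic^{(y)}|}{n_1^2}\,T_y^{-1}\Big(\frac{A(\Ic^{(y)})}{|\Ic^{(y)}|}\Big),\qquad
\hat\sigma_{\rm AWK}^2\le\sum_y\frac{|\Ic^{(y)}|^2}{n_1^4}\cdot\frac C{|\Ic^{(y)}|}=\frac C{n_1^2},
\]
and the sums run over the non-empty sets $\Ic^{(y)}$. Use the rule and the prior from part (b) of Supplement~\ref{app:lower}, with $r=n$.

Under $P_{1/2}$ and given $Y$, the average $A(\Ic^{(y)})/|\Ic^{(y)}|$ has mean $T_y(1/2)$ and variance at most $1/|\Ic^{(y)}|$. Hence $\E_{1/2}|\hat\xi-1/2|\le C/n$, and both endpoints of the interval are $1/2+O_P(1/n)$. By Lemma~\ref{lem:mix}, the same holds under $P_*$. On the other hand, \eqref{eq:gap} gives $B_{11}\ge1/2+c/\sqrt n$ with $P_*$-probability tending to one. The coverage averaged over the prior therefore tends to zero. For each $n$, choose a matrix $M_n$ in the support of the prior whose coverage is at most this average.

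\medskip\noindent\emph{Part (b).} Fix $Y=y_n$, which fixes $\Ic_{11}$, and choose $y$ such that $|\Ic^{(y)}|\ge n_1^2/2$. There is a distribution $\Lambda_y$ on $\{1/4,3/4\}$ under which $T_y$ has mean $T_y(1/2)$. Both points have positive mass, so by strict convexity or concavity the mean of $\Lambda_y$ differs from $1/2$ by at least a constant $c_1>0$.

Draw $M_{ij}$ independently from $\Lambda_y$ for $(i,j)\in\Ic^{(y)}$, and set all other entries equal to $1/2$. Then draw $A$ from its conditional law given $Y=y_n$ under this $M$. By the choice of $\Lambda_y$, the marginal law of $A$ in this experiment is $P_{1/2}(\cdot\mid Y=y_n)$. Consequently, $\Cc_n$ contains $1/2$ with probability at least $1-\alpha$. Averaging the conditional guarantee over $M$ shows that $\Cc_n$ also contains $B_{11}$ with probability at least $1-\alpha$. By Chebyshev's inequality, $|B_{11}-1/2|\ge c_1/4$ with probability tending to one. We conclude that
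\[
\liminf_{n\to\infty}\E_{1/2}\big[\,|\Cc_n|\;\big|\;Y=y_n\big]\ge(1-2\alpha)\,c_1/4>0 .
\]
\qed

\end{document}
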